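# The Price of Non-Unique Maximizers in Federated Compositional Minimax Optimization with a Concave PL Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

With $O(\kappa^{3/2}/N\epsilon^3)$ samples on each of $N$ workers, LS²MC-GDA brings the primal gradient below $\epsilon$ and the dual gradient below $\epsilon/\sqrt\kappa$, where $\kappa$ is the condition number. We ask how far this rate can fall when the dual tolerance is relaxed to $\epsilon/\sqrt\theta$, with $1\le\theta\le\kappa$. We consider identical workers, fixed depth, smooth samples, and a dual that is concave as well as PL. For large $\kappa$ and $\epsilon\lesssim1/\kappa$, every zero-respecting algorithm needs $\Omega(\theta\sqrt\kappa/N\epsilon^3)$ samples per worker. A new algorithm attains this bound up to a factor $\log(1/\epsilon)$ when $N\epsilon$ is polynomially small in $1/\kappa$. At equal tolerances, the dependence $\kappa^{3/2}$ can therefore be lowered to $\sqrt\kappa$, and zero-respecting methods can go no further. When the dual maximizer is unique, the same algorithm replaces $\theta\sqrt\kappa$ by $\theta^{3/2}$. The obstruction is thus the non-uniqueness that the PL condition permits.

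## 1. Introduction

Minimax objectives built from nested expectations arise in AUC maximization and risk-averse learning. Zhang, Souvenir & Gao (2026) proposed LS²MC-GDA for such objectives in the federated setting. They replace strong concavity in the dual variable by the Polyak–Łojasiewicz (PL) condition, which allows many maximizers. Their method uses $O(\kappa^{3/2}/N\epsilon^3)$ samples per worker.

Their stationarity measure has two tolerances, one for each player, and their theorem takes the pair $(\epsilon,\epsilon/\sqrt\kappa)$. This choice allows a later translation into a stationary point of the value function. When the goal is instead an approximate first-order equilibrium, the usual choice is $(\epsilon,\epsilon)$, known as game stationarity. The recent lower bounds of order $\kappa^{3/2}\epsilon^{-3}$ (Zhang, Wu & Yang, 2026; Song & Xu, 2026) concern the value function and do not cover this goal. We therefore ask:

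**How much of the factor $\kappa^{3/2}$ remains once the dual tolerance is relaxed?**

We answer this for duals that are both concave and PL. The class includes strongly concave functions, least-squares objectives of deficient rank, and squared distances to convex sets with the sign reversed. Our contributions, under the assumptions of Section 3.1, are the following.

- **A lower bound.** For large $\kappa$ and $\epsilon\lesssim1/\kappa$, zero-respecting algorithms need $\Omega(\theta\sqrt\kappa/N\epsilon^3)$ samples per worker to reach tolerances $(\epsilon,\epsilon/\sqrt\theta)$. The hard instance has slightly tilted segments of maximizers that collapse one after another.
- **An upper bound that matches up to a logarithm.** For $\epsilon\lesssim\kappa^{-C}/N$, we attain this rate with any fixed number of stochastic inner levels. The algorithm compensates for its own estimation error by online learning.
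- **The source of the cost.** In the same regime, unique maximizers reduce the rate to $\tilde O(\theta^{3/2}/N\epsilon^3)$. For $\theta\ll\kappa$, no strongly concave instance could therefore give our lower bound.

## 2. Related Work

**Algorithms.** Primal smoothing is due to Zhang et al. (2020) and was extended to PL duals by Yang et al. (2022). We use it together with the recursive estimators of Fang et al. (2018) and Zhang & Xiao (2021). To our knowledge, $\kappa^{3/2}\epsilon^{-3}$ is the best published rate for our class as $\epsilon\to0$, even at equal tolerances. Our correction step is online gradient ascent (Zinkevich, 2003). Cutkosky, Mehta & Orabona (2023) also use regret bounds in nonconvex optimization, to choose steps rather than to correct errors.

**Lower Bounds.** Arjevani et al. (2023) proved an $\Omega(\epsilon^{-3})$ bound for minimization, building on the zero-chains of Carmon et al. (2020). We borrow the soft projection and the gated noise from these two works. The closest minimax results are those of Zhang, Wu & Yang (2026) and Song & Xu (2026). Both treat zero-respecting methods, strongly concave duals, and stationarity of the value function. The idea of hiding the next direction in the dual gradient through a quadratic coupling comes from the first of them. Pan & Li (2026) proved an $\Omega(\kappa\epsilon^{-2})$ bound for the value function under the PL condition, with exact gradients.

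*Table 1.* Samples per worker for tolerances $(\epsilon,\epsilon/\sqrt\theta)$. The conditions for our results are in Theorems 3.6 and 3.7.

| Result | Dual | Complexity |
|---|---|---|
| LS²MC-GDA | PL | $O(\kappa^{3/2}/N\epsilon^3)$ |
| Theorem 3.6 (zero-respecting) | concave, PL | $\Omega(\theta\sqrt\kappa/N\epsilon^3)$ |
| Theorem 3.7(a) | concave, PL | $\tilde O(\theta\sqrt\kappa/N\epsilon^3)$ |
| Theorem 3.7(b) | concave, PL, unique maximizer | $\tilde O(\theta^{3/2}/N\epsilon^3)$ |

## 3. Compositional Minimax Optimization with a Concave PL Dual

### 3.1. Problem Setup

We study the unconstrained problem
$$\min_x\max_y F(x,y),\qquad F(x,y)=f(x,G(x),y),\qquad G=g_K\circ\cdots\circ g_1 .$$
The functions $f(x,u,y)$ and $g_k$ are expectations, and all $N$ workers sample from the same distributions. We write $w=(x,y)$ and $\mathcal L(x)=\max_yF(x,y)$. Vector norms are Euclidean, and Jacobians are measured in the Frobenius norm.

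**Assumption 3.1. [Smooth Samples]** Each sample of $g_k$ is 1-Lipschitz and has a 1-Lipschitz Jacobian. Each sample of $f$ has a 1-Lipschitz gradient, and $\|\nabla_uf\|\le1$.

**Assumption 3.2. [Variance]** The samples of $g_k$, $\nabla g_k$ and $\nabla f$ are unbiased, with variance at most 1.

**Assumption 3.3. [Concave PL Dual]** Every $f(x,u,\cdot)$ is concave. Every $F(x,\cdot)$ attains its maximum, and $\|\nabla_yF(x,y)\|^2\ge\frac2\kappa(\mathcal L(x)-F(x,y))$, where $\kappa\ge1$.

**Assumption 3.4. [Initial Point]** The quantities $\mathcal L(0)-\inf\mathcal L$, $\mathcal L(0)-F(0,0)$ and $\|\nabla_xF(0,0)\|$ are at most 1.

**Definition 3.5. [Stationarity]** A pair is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xF\|\le\epsilon_1$ and $\|\nabla_yF\|\le\epsilon_2$ there.

Zhang, Souvenir & Gao (2026) take $f$ to be Lipschitz in all arguments, whereas we require this only in $u$. It cannot be required in $y$: the PL inequality would make $F(x,\cdot)$ bounded, and a bounded concave function is constant. We also allow a direct dependence on $x$ that need not be Lipschitz. Our hard instance uses this freedom, as does the quadratic coupling of Zhang, Wu & Yang (2026).

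An *oracle call* draws one sample of one function. It returns values and derivatives of that sample at finitely many points chosen before the call.

Our lower bound uses constant inner levels. On such instances, an algorithm is *zero-respecting* if its queries and output involve only coordinates of $(x,y)$ that were nonzero in a gradient returned earlier to some worker. This covers all methods that start at the origin and form linear combinations of sampled partial gradients, including LS²MC-GDA and ours. Communication is unrestricted.

### 3.2. Revisiting the Existing Rate

Maintaining a gradient estimate of accuracy $\delta$ along a path of length $P$ costs about $P/\delta^2$ samples. Under smoothing, the primal center travels a distance of order $1/\epsilon$, and the dual maximizers can move $\sqrt\kappa$ times faster. A dual error $\delta$ can therefore distort the measured primal slope by $\sqrt\kappa\,\delta$. Taking $P=\sqrt\kappa/\epsilon$ and $\delta=\epsilon/\sqrt\kappa$ gives $\kappa^{3/2}\epsilon^{-3}$.

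We show that for a concave dual, the accuracy can be relaxed to the dual tolerance. In general, the factor $\sqrt\kappa$ from the path length cannot be removed.

### 3.3. Lower Bound

**Theorem 3.6.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $1\le\theta\le\kappa$ and $0<\epsilon\le c/\kappa$. For any $K$ and $N$, there is an instance satisfying Assumptions 3.1–3.4 on which every zero-respecting algorithm with at most*
$$c\,\frac{\theta\sqrt\kappa}{N\epsilon^3}$$
*calls per worker fails, with probability one, to output an $(\epsilon,\epsilon/\sqrt\theta)$-stationary pair. The instance has exact primal gradients and uniformly bounded dual noise.*

**Technical Challenges.** Three difficulties shape the construction.

1. If the dual maximizer moves quickly with $x$, a small dual displacement can cancel the primal gradient and create a stationary pair. We use one-sided walls, whose reaction only pushes $x$ forward.
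2. At a fixed dual point, the gradients at nearby primal points can be compared cheaply with a shared sample. New information must therefore come from dual motion.
3. A concave PL function is exactly constant on its convex set of maximizers. We hide the information in the *tilt* of a segment of maximizers, and couple it to $x$ only after the segment has collapsed to a point.

**Proof Sketch.** The instance is a chain of about $\sqrt\kappa/\epsilon$ links. Progress in one link collapses the next link's segment, which forces a dual move of unit length. The tilt then produces a dual force of size about $\epsilon/\sqrt\theta$, spread over about $\theta/\epsilon^2$ coordinates. Each sample reveals one of these coordinates. Appendix A gives the proof.

### 3.4. A Matching Algorithm

Let $c_0>0$ be a small constant depending only on $K$, and set
$$\delta=\frac{c_0\epsilon}{\sqrt\theta},\quad \ell=\kappa\epsilon,\quad D=\sqrt\kappa\,\ell,\quad \lambda=\frac{c_0}{\kappa^2},\quad \lambda'=\frac\delta D,\quad n=\lceil\kappa^2\rceil,\quad m=\lceil8\kappa\rceil. \tag{1}$$

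The algorithm runs in stages. Each stage has an *anchor*, at which all levels are estimated to accuracy $O(\delta)$. Near the anchor, same-sample differences give much more accurate access to a family of models $F_p$, where $p$ is a guess of the anchor's error. They also give an estimate $\hat\phi$ of
$$\phi(x,y)=\big(\nabla_uf(x,G(x),y),\,y\big),$$
which measures the sensitivity of the objective to that error. Lemma B.3 constructs $F_p$ and $\hat\phi$.

Let $\mathrm{Solve}(p,z,\bar y,\nu)$ return a point within $\delta$ of the saddle point of
$$F_p(x,y)+\|x-z\|^2-\tfrac\nu2\|y-\bar y\|^2. \tag{2}$$

**Algorithm 1** (one stage, with center $z_0$ and anchor $w_0=(x_0,y_0)$)

Set $p_0=0$. For $t=0,\dots,n-1$:

1. Set $z=z_t$ and $\tilde w_t=\mathrm{Solve}(p_t,z_t,y_t,\lambda)$.
2. Repeat $m$ times: compute $(x,y)=\mathrm{Solve}(p_t,z,y_t,\lambda)$. If $\|z-x\|\le\epsilon/4$, **output** $(x,y)$ and stop. Otherwise set $z\leftarrow z-\frac\ell m\frac{z-x}{\|z-x\|}$.
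3. Set $z_{t+1}=z$ and $w_{t+1}=(x_{t+1},y_{t+1})=\mathrm{Solve}(p_t,z_{t+1},y_t,\lambda')$.
4. Set $\gamma_t=\hat\phi(\tilde w_t)-\hat\phi(w_{t+1})$. Let $p_{t+1}$ be the projection of $p_t+\frac{\delta}{\kappa^2\epsilon\sqrt n}\gamma_t$ onto $\{\|p\|\le2\delta\}$.

The next stage starts from $(z_n,w_n)$. The first stage has center $0$, and Section B.4 computes its anchor.

**Theorem 3.7.** *There is an absolute constant $C$, and for each $K$ a constant $c_K>0$, with the following property. Suppose that Assumptions 3.1–3.4 hold, $1\le\theta\le\kappa$ and $0<\epsilon\le c_K\kappa^{-C}/N$. With probability at least $1-\epsilon$, the algorithm outputs an $(\epsilon,\epsilon/\sqrt\theta)$-stationary pair, and the number of calls per worker is*

*(a) $O\big(\theta\sqrt\kappa\,\log(1/\epsilon)/N\epsilon^3\big)$ in general;*

*(b) $O\big(\theta^{3/2}\log(1/\epsilon)/N\epsilon^3\big)$ if every $F(x,\cdot)$ has a unique maximizer.*

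*The hidden constants depend only on $K$.*

**Proof Sketch.** Concavity makes (2) tractable for every guess $p$. Each guess then yields either a stationary pair or an apparent decrease of the objective. Up to small terms, the apparent decrease exceeds the true one by at most $\langle e-p_t,\gamma_t\rangle$, where $e$ is the unknown error. The sum of these terms is the regret of Step 4. It is small even though $e$ is never identified. Appendix B gives the proof.

*Remark 3.8.* At $\theta=\kappa$ we recover the known exponent $3/2$, so the new range is $\theta<\kappa$. For example, take $\theta=1$ and $\epsilon=\kappa^{-a}$ with $a$ large and fixed. Up to logarithms, the total zero-respecting complexity is $\sqrt\kappa\,\epsilon^{-3}$. Unique maximizers lower it to at most $\epsilon^{-3}$.

*Remark 3.9.* The improvement concerns stationary pairs, and we claim none for the value function. Our algorithm uses $\kappa^{O(1)}\epsilon^{-2}$ communication rounds, with an exponent that we have not optimized.

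## 4. Conclusion

For concave PL duals and small $\epsilon$, relaxing the dual tolerance to $\epsilon/\sqrt\theta$ improves the sample complexity of LS²MC-GDA by a factor $\kappa/\theta$, up to a logarithm. No zero-respecting method can gain more. We do not prove the lower bound for arbitrary randomized algorithms. Our upper bound does not cover nonconcave duals or heterogeneous workers.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cutkosky, Mehta, Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- Fang, Li, Lin, Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
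- Karimi, Nutini, Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
- Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
- Pan, Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799, 2026.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- Song, Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662, 2026.
- Yang, Orvieto, Lucchi, He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
- Zhang, Souvenir, Gao. LS²MC-GDA: A smoothed algorithm for federated stochastic multi-level compositional minimax optimization. ICML, 2026.
- Zhang, Wu, Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
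- Zhang, Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.
- Zhang, Xiao, Sun, Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A. Appendix: Lower Bound

The notation in this appendix is independent of (1), and $C$ denotes absolute constants. The inner levels are zero and $f$ does not depend on $u$, so it suffices to define $F$ and its samples.

### A.1. Construction

Fix $0<\nu\le1$, $1\le\theta\le1/\nu$ and $\epsilon\le\nu/5000$. Set
$$\alpha=\sqrt{\theta\nu}\le1,\quad \delta=\frac{50\epsilon}{\sqrt\theta},\quad \eta=\frac\delta\nu\le\frac1{100},\quad k=\lfloor\delta^{-2}\rfloor,\quad T=\Big\lfloor\frac1{\alpha\delta}\Big\rfloor,\quad v=\frac{\mathbf 1}{\sqrt k}\in\mathbb R^k .$$
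Link $i\in\{1,\dots,T\}$ has a primal block $x_i\in\mathbb R^k$ and a dual block $y_i=(t_i,b_i)\in\mathbb R\times\mathbb R^k$. Define
$$X_i=\frac{x_i}{\sqrt\nu},\quad h(X)=\sqrt{1+\|X\|^2/100},\quad \rho(X)=\frac X{h(X)},\quad s_i=\langle v,\rho(X_i)\rangle,\quad s_0=3 .$$
We have $\|\rho\|<10$, and the first two derivatives of $\rho$ are bounded by absolute constants in operator norm. The matrix $\nabla\rho=h^{-1}(I-\rho\rho^\top/100)$ has radial eigenvalue $h^{-3}$ and tangential eigenvalue $h^{-1}$.

Fix the following smooth functions with values in $[0,1]$.

- $\sigma$ is nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Let $\beta(s)=\sigma(s-1)$.
- $\omega$ is nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[4,\infty)$, with $\omega'>0$ on $[2,3]$. Choose a constant $B$ with $B\omega'\ge30\beta'$.
- $\chi$ is radial with a fixed profile, equal to 1 on $\{\|y_i\|\le40\}$ and to 0 on $\{\|y_i\|\ge41\}$.
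- $\Gamma(0)=1$, and $\Gamma=0$ on $[1,\infty)$.

With $a_i=\alpha\beta(s_{i-1})\rho(X_i)$ and a large absolute constant $\Lambda\ge4$, let
$$\begin{aligned}
H_i&=-\tfrac\nu2\operatorname{dist}^2\!\big(t_i,[\sigma(s_{i-1}),1]\big)-\tfrac\nu2\|b_i-a_i\|^2-\delta t_i\langle v,b_i\rangle-\tfrac{\nu\eta^2}2t_i^2,\\
D_i&=\chi(y_i)H_i-\tfrac{\Lambda\nu}2(\|y_i\|-20)_+^2,\\
F&=\sum_{i=1}^T\Big[D_i+\alpha\delta\Big(\frac{\|X_i\|^2}{100}-B\omega(s_i)\Big)\Big].
\end{aligned}$$
Let $\xi$ be uniform on $\{1,\dots,k\}$, and let $v_\xi$ be $\sqrt k$ times the $\xi$-th coordinate vector. The samples are
$$F(\cdot;\xi)=F-\sum_{i=1}^T\Theta_i\,\varphi_\xi(y_i),\qquad \Theta_i=\Gamma\Big(\sum_{l>i}\|y_l\|^2\Big),\qquad \varphi_\xi(t,b)=\delta\chi(t,b)\,t\langle v_\xi-v,b\rangle .$$
They are unbiased because $\mathbb Ev_\xi=v$.

### A.2. Properties of the Instance

**Lemma A.1.** *For every $x$, the function $D_i$ is concave in $y_i$. Its maximum $m_i$ and its set of maximizers $Y_i$ satisfy*
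$$|m_i|\le11\alpha\delta,\qquad m_i-D_i\ge\tfrac\nu8\operatorname{dist}^2(y_i,Y_i). \tag{3}$$
*Points of $Y_i$ have $\|y_i\|\le11$ and $|t_i|\le1.1$. If $s_{i-1}\ge3$, they also have $t_i\ge0.9$.*

*Proof.* Completing the square gives
$$H_i=-\tfrac\nu2\operatorname{dist}^2\!\big(t_i,[\sigma(s_{i-1}),1]\big)-\tfrac\nu2\|b_i+\eta t_iv-a_i\|^2-\delta t_i\langle v,a_i\rangle .$$
Let $M(t,b)=(t,b+\eta tv)$, whose inverse has operator norm at most 2. Then $H_i=m_i-\frac\nu2\operatorname{dist}^2(My_i,\mathcal I)$, with $\mathcal I$ and $m_i$ as follows.

- If $s_{i-1}\le2$, then $a_i=0$. Here $\mathcal I=[\sigma(s_{i-1}),1]\times\{0\}$ and $m_i=0$.
- If $s_{i-1}>2$, the interval is $\{1\}$. Here $\mathcal I=\{(1-\eta\langle v,a_i\rangle,\,a_i)\}$ and $m_i=-\delta\langle v,a_i\rangle+\frac{\nu\eta^2}2\langle v,a_i\rangle^2$.

Since $\|a_i\|\le10\alpha$, the stated bounds hold for $m_i$ and for $Y_i=M^{-1}\mathcal I$.

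On $\{\|y_i\|<40\}$, the function $D_i$ is a sum of concave functions. On $\{\|y_i\|>39\}$, the radial term has Hessian at most $-\frac{\Lambda\nu}3I$, while $\chi H_i$ is $C\nu$-smooth in $y_i$. For large $\Lambda$, the function $D_i$ is therefore locally concave everywhere, and hence concave.

It equals $H_i$ near $Y_i$ and is at most $H_i$ on $\{\|y_i\|\le40\}$, which gives (3) there. For $\|y_i\|\ge40$, we have $m_i-D_i\ge2\nu(\|y_i\|-20)^2-|m_i|$. Then (3) follows from $|m_i|\le\nu$ and $\operatorname{dist}(y_i,Y_i)\le3(\|y_i\|-20)$. ∎

Concavity gives $m_i-D_i\le\|\nabla_{y_i}F\|\operatorname{dist}(y_i,Y_i)$. Combining this with (3) and summing over the links, we obtain
$$\operatorname{dist}(y_i,Y_i)\le\tfrac8\nu\|\nabla_{y_i}F\|,\qquad \|\nabla_yF\|^2\ge\tfrac\nu8(\mathcal L-F). \tag{4}$$

**Lemma A.2.** *Every sample is $C$-smooth. Its gradient differs from $\nabla F$ only in the dual coordinates, by at most $C$. The three quantities in Assumption 3.4 are at most $C$.*

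*Proof.* The $i$-th summand of $F$ is $\nu$ times a $C$-smooth function of $(X_{i-1},X_i,y_i)$. Here we use $\alpha,\eta\le1$ and the bounded support of $\chi$. Each block occurs in at most two summands, and $X_i=x_i/\sqrt\nu$. Hence $F$ is $C$-smooth.

Since $\delta\|v_\xi-v\|\le1$, the function $\varphi_\xi$ is $C$-smooth and satisfies
$$|\varphi_\xi(y_i)|+\|\nabla\varphi_\xi(y_i)\|^2\le C\min\{\|y_i\|^2,1\}.$$
At a given point, only the indices with $\sum_{l>i}\|y_l\|^2<1$ contribute to the noise or its derivatives. They form a final segment of $\{1,\dots,T\}$, over which the left side above sums to at most $C$. Each $\Theta_i$ has bounded first and second derivatives, and the vectors $\nabla\varphi_\xi(y_i)$ lie in orthogonal blocks. This bounds the gradient of the noise.

The Hessian of the noise is the sum of the block-diagonal matrix $\sum_i\Theta_i\nabla^2\varphi_\xi(y_i)$, the matrix $\sum_i\varphi_\xi(y_i)\nabla^2\Theta_i$, and the matrix $\sum_i\nabla\varphi_\xi(y_i)\nabla\Theta_i^\top$ with its transpose. Each has operator norm at most $C$, the last by orthogonality.

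Finally, $\mathcal L(0)=0$, $\inf\mathcal L\ge-(11+B)\alpha\delta T$, $F(0,0)=-\nu/2$ and $\nabla_xF(0,0)=0$. ∎

**Lemma A.3.** *If $s_T<3$, then $(x,y)$ is not $(\epsilon,\epsilon/\sqrt\theta)$-stationary.*

*Proof.* Suppose that it is, and let $j\ge1$ be the first index with $s_j<3$. We have $\|\nabla_yF\|\le\delta/50$, so (4) places every $y_i$ within $0.01$ of $Y_i$. Thus $D_i=H_i$ near $y_i$ and $|t_i|\le2$ for every $i$, and $t_j\ge1/2$. Differentiating in $b_i$ gives
$$\nu(b_i-a_i)=-\delta t_iv-\nabla_{b_i}F,\qquad\text{so}\qquad \nu\|b_i-a_i\|\le3\delta .$$

We now differentiate in $X_j$, writing $X=X_j$. Since $\beta(s_{j-1})=1$, the term $D_j$ contributes $-\alpha\nabla\rho(X)(\delta t_jv+\nabla_{b_j}F)$. If $j<T$, the term $D_{j+1}$ contributes $\nabla\rho(X)v$ times
$$-\nu(\sigma(s_j)-t_{j+1})_+\,\sigma'(s_j)+\alpha\beta'(s_j)\big\langle\rho(X_{j+1}),\nu(b_{j+1}-a_{j+1})\big\rangle\le30\alpha\delta\,\beta'(s_j).$$
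The first term here is nonpositive because only the lower end of the interval moves. By the choice of $B$,
$$\frac{\nabla_{X_j}F}{\alpha\delta}=V+r,\qquad V=-g\,\nabla\rho(X)v+\frac X{50},\qquad g\ge\frac12,\qquad\|r\|\le\frac1{50}.$$
The left side has norm at most $\sqrt\nu\,\epsilon/(\alpha\delta)=1/50$. Hence $\|V\|\le0.04$.

If $\|X\|\le10$, then $h\le\sqrt2$ and $\langle v,X\rangle=hs_j\le3\sqrt2$. Therefore
$$\langle V,-v\rangle\ge2^{-5/2}-\tfrac{3\sqrt2}{50}>0.09 .$$

If $\|X\|>10$, put $\hat X=X/\|X\|$ and $\tau=\langle v,\hat X\rangle$. Since $\|\rho(X)\|>7$, we have $\tau<1/2$. Therefore
$$\langle V,\hat X-v\rangle=\frac{g(1-\tau)}h\big(1+\tau(1-h^{-2})\big)+\frac{\|X\|}{50}(1-\tau)\ge0.1,$$
so $\|V\|\ge0.05$. Both cases contradict $\|V\|\le0.04$. ∎

For $I\subseteq\{1,\dots,k\}$, let $\mathcal S(i,I)$ consist of all coordinates of the links before $i$, the coordinate $t_i$, and the coordinates of $x_i$ and $b_i$ indexed by $I$.

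**Lemma A.4.** *Let $|I|\le k/100$, and let $(x,y)$ be supported on $\mathcal S(i,I)$. Then $s_l\le1$ for all $l\ge i$, and $\nabla F(x,y;\xi)$ is supported on $\mathcal S(i,I\cup\{\xi\})$.*

*Proof.* We have $s_i\le10\sqrt{|I|/k}\le1$, and $s_l=0$ for $l>i$. Thus $\sigma$, $\beta$, $\omega$ and their derivatives vanish at $s_l$ for $l\ge i$. For $l>i$ we also have $x_l=0$ and $y_l=0$, so all partial derivatives in link $l$ vanish.

The gradient in $x_i$ is a combination of $X_i$ and $\nabla\rho(X_i)(b_i-a_i)$. Both are supported on $I$.

Since $\Theta_i=1$, the noise replaces the term $-\delta\chi t_i\langle v,b_i\rangle$ by $-\delta\chi t_i\langle v_\xi,b_i\rangle$. The cutoff, the radial term and the earlier gates depend on $y_i$ only through its norm. The gradient in $b_i$ is therefore a combination of $b_i$, $a_i$ and $v_\xi$. ∎

### A.3. Proof of Theorem 3.6

Order the calls of all workers chronologically, and start from $\mathcal S(1,\emptyset)$. By Lemma A.4, each call adds at most one index to $I$. When $|I|$ exceeds $k/100$, enlarge the set to $\mathcal S(i+1,\emptyset)$. Each link thus takes more than $k/100$ calls.

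After at most $Tk/100$ calls in total, the output has $s_T\le1$. By Lemma A.3 it is not stationary. Moreover,
$$\frac{Tk}{100}\ge\frac1{400\,\alpha\delta^3}=\frac{\theta}{400\cdot50^3\sqrt\nu\,\epsilon^3}.$$

It remains to normalize. Let $C_1\ge1$ be the constant in Lemma A.2, and let $\kappa_0=16C_1$. Apply the construction with $\nu=\kappa_0/\kappa$, with $C_1\epsilon$ in place of $\epsilon$, and with $\min\{\theta,1/\nu\}\ge\theta/\kappa_0$ in place of $\theta$. By (4) and Lemmas A.1 and A.2, the instance $F/C_1$ satisfies Assumptions 3.1–3.4. Lowering $\theta$ only weakens the stationarity requirement, so the theorem follows. ∎

## B. Appendix: Upper Bound

We return to the notation of (1). The function $F$ is $L$-smooth for some $L$ depending only on $K$, and this remains true if constants are added to the inner levels. We run the algorithm on $f/L$, which changes $\kappa$ and $\epsilon$ by constant factors. We may thus assume $L=1$.

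Constants in $O(\cdot)$ depend only on $K$. In the error estimates they do not depend on $c_0$. We choose $c_0$ small and then take $\epsilon\le c_K\kappa^{-C}$.

We use three standard facts.

- **PL functions** (Karimi et al., 2016). A smooth function that is bounded above and satisfies the PL inequality with constant $1/\kappa$ attains its maximum. The distance $d$ to its maximizers satisfies $d^2\le2\kappa\cdot\text{gap}$ and $d\le\kappa\|\text{gradient}\|$.
- **Mean estimation** (Minsker, 2015). A Hilbert-space mean with variance at most 1 can be estimated within $r$, with probability $1-\pi$, from $O(r^{-2}\log(1/\pi))$ samples. The estimate is a geometric median of block averages.
- **Martingales** (Pinelis, 1994, Theorem 3.4). Suppose that a Hilbert-space martingale starts at 0, has increments of norm at most $a$, and has total conditional variance at most $V$. Then its norm ever exceeds $r$ with probability at most $2\exp(-r^2/(2V+2ar/3))$.

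### B.1. Smoothed Properties

Define
$$\bar F(z,y)=\min_x\{F(x,y)+\|x-z\|^2\},\qquad \psi(z)=\min_x\{\mathcal L(x)+\|x-z\|^2\}.$$
Both problems are 1-strongly convex. Denote their minimizers by $X(z,y)$ and $x^*(z)$. Then $X$ is 1-Lipschitz in $y$, and $x^*$ is 2-Lipschitz. Let $Y(z)=\arg\max_y\bar F(z,y)$ and $W(z)=\{x^*(z)\}\times Y(z)$.

**Lemma B.1.** *The function $\bar F(z,\cdot)$ is 2-smooth and PL with constant $1/\kappa$, and its maximum is $\psi(z)$. Every point of $W(z)$ is a saddle point of $F+\|x-z\|^2$. For $y\in Y(z)$, we have $\operatorname{dist}(y,Y(z'))\le2\sqrt\kappa\|z-z'\|$.*

*Proof.* With $X=X(z,y)$, we have $\nabla_y\bar F(z,y)=\nabla_yF(X,y)$. This gives the smoothness, and
$$\|\nabla_y\bar F\|^2\ge\tfrac2\kappa\big(\mathcal L(X)+\|X-z\|^2-\bar F\big)\ge\tfrac2\kappa\big(\psi(z)-\bar F\big)\ge0 .$$
So $\bar F(z,\cdot)$ is PL and attains its maximum. At a maximizer $y$, all these quantities vanish. Hence $\bar F=\psi$, $X=x^*(z)$, and $y$ maximizes $F(x^*(z),\cdot)$.

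For such a $y$, the 1-strongly convex function $x\mapsto F(x,y)+\|x-z'\|^2$ has value at least $\psi(z')$ at $x^*(z)$. Its gradient there is $2(z-z')$. Thus $\psi(z')-\bar F(z',y)\le2\|z-z'\|^2$, and the distance bound follows. ∎

### B.2. Estimation Errors

At an anchor $(x_0,y_0)$, the algorithm stores estimates $h_k$, $J_k$ and $q$, with $h_0=x_0$. Their *residuals* are
$$d_k=h_k-g_k(h_{k-1}),\qquad J_k-\nabla g_k(h_{k-1}),\qquad q-\nabla f(x_0,h_K,y_0).$$
We call the anchor *accurate* if each residual has norm at most $\delta/(K+1)$. Below, "with high probability" means with failure probability at most a sufficiently large fixed power of $\epsilon$.

**Lemma B.2.** *Consider $S\le\epsilon^{-3}$ adaptively chosen anchors, forming a path of length $P$. With high probability, all can be made accurate using $O(S+(1+P)\delta^{-2}\log(1/\epsilon))$ calls.*

*Proof.* Restart at the first anchor, and whenever the path since the last restart would exceed length 1. A restart computes fresh estimates, level by level, with half the required error. It costs $O(\delta^{-2}\log(1/\epsilon))$ calls, and there are at most $1+2P$ restarts.

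For any other move, of length $\tau$, update the levels in order. Add to each estimate the average of $\lceil A\tau/\delta^2\rceil$ fresh same-sample differences between its new and old inputs. Here $A$ is a large multiple of $\log(1/\epsilon)$.

By Assumption 3.1 and induction on the level, each difference has norm $O(\tau)$. Between restarts, each residual therefore changes by a martingale. Its increments and its total conditional variance are both $O(\delta^2/A)$. The martingale inequality and a union bound finish the proof. ∎

Let $\mathcal B$ be the ball around the anchor whose radius $R$ is a large constant times $\kappa^4\epsilon$.

**Lemma B.3.** *At an accurate anchor, there are a vector $e$ with $\|e\|\le\delta$ and functions $F_p$, for $\|p\|\le2\delta$, with the following properties. Write $E_p=F_p-F$.*

1. *$F_p$ is 1-smooth and concave in $y$, and $\|\nabla E_p\|=O(\delta)$ everywhere.*
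2. *For $w,w'\in\mathcal B$,*
$$E_p(w)-E_p(w')=\langle e-p,\phi(w)-\phi(w')\rangle+O(\delta\|x-x'\|+\delta^2).$$
3. *At any $w\in\mathcal B$, $\kappa^{O(1)}\log(1/\epsilon)$ calls suffice, with high probability, to compute $\nabla F_p(w)$ within $\lambda\delta/4$ and an estimate $\hat\phi(w)$ within $O(\delta)$ of $\phi(w)$.*

*Proof.* Let $\hat G$ be the composition of the shifted levels $g_k+d_k$. At $x_0$, its intermediate values are exactly the stored $h_k$. Write $p=(p^u,p^y)$.

To evaluate the model at $w\in\mathcal B$, proceed level by level. Add to each stored estimate an average of same-sample differences between the current input and the anchor's input. Subtract $p^u$ before entering $f$. Each difference has norm $O(R)$, and $R/(\lambda\delta)=\kappa^{O(1)}$. The stated number of calls therefore gives the following quantities to within any fixed multiple of $\lambda\delta$:

- the intermediate values of $\hat G(x)$;
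- the Jacobians at these values, plus their anchor residuals;
- $\nabla f(x,\hat G(x)-p^u,y)$, plus its anchor residual.

Apply the chain rule to these quantities. The result differs from the gradient of $f(x,\hat G(x)-p^u,y)$ by two terms. In $y$, the difference is the constant dual residual $e^y$. In $x$, it is a sum of products, each containing a residual and otherwise only bounded Lipschitz factors. This sum equals its value $e^x=O(\delta)$ at the anchor with $p=0$, up to an error $O(\delta R)\le\lambda\delta/8$. Define
$$F_p(x,y)=f(x,\hat G(x)-p^u,y)+\langle e^x,x\rangle+\langle e^y-p^y,y\rangle .$$
This proves part 3, where $\hat\phi$ consists of the computed $u$-gradient and $y$.

By induction on the level, $d=\hat G-G$ has norm at most $K\delta/(K+1)$ and is $O(\delta)$-Lipschitz. Together with $\|\nabla_uf\|\le1$, this gives part 1.

For part 2, set $e=(d(x_0),e^y)$. By smoothness,
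$$E_p(w)=\langle d(x)-p^u,\nabla_uf(x,G(x),y)\rangle+\langle e^x,x\rangle+\langle e^y-p^y,y\rangle+O(\delta^2).$$
Subtract the same expression at $w'$. Replacing $d(x')$ by $d(x)$ costs $O(\delta\|x-x'\|)$. Since $\phi$ is $O(1)$-Lipschitz, replacing $d(x)$ by $d(x_0)$ in the difference then costs $O(\delta R^2)=O(\delta^2)$. ∎

### B.3. Progress of One Stage

**Lemma B.4.** *Let $\|p\|\le2\delta$, $\nu\in\{\lambda,\lambda'\}$ and $\operatorname{dist}(\bar y,Y(z))\le3D$. The saddle point $w=(x,y)$ of (2) satisfies*
$$\|y-\bar y\|=O(\delta/\nu),\qquad\|\nabla_yF(w)\|=O(\delta),\qquad\operatorname{dist}(w,W(z))=O(\kappa\delta).$$

*Proof.* Note that $\lambda\le\lambda'\le1$ and $\nu D\le\delta$. The operator $V=(\nabla_xF+2(x-z),-\nabla_yF)$ satisfies $\langle V(w)-V(w'),w-w'\rangle\ge\|x-x'\|^2$ and vanishes on $W(z)$. By Lemma B.3,
$$\|V(w)+(0,\nu(y-\bar y))\|=O(\delta). \tag{5}$$
Let $w^\circ=(x^*(z),y^\circ)$, where $y^\circ\in Y(z)$ is nearest to $\bar y$. Taking the inner product of the vector in (5) with $w-w^\circ$ gives
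$$\nu\|w-w^\circ\|^2\le(O(\delta)+3\nu D)\|w-w^\circ\|.$$
This proves the first claim, and (5) then gives the second.

By (5) and strong convexity, $\|x-X(z,y)\|=O(\delta)$. Hence $\|\nabla_y\bar F(z,y)\|=O(\delta)$ and $\operatorname{dist}(y,Y(z))=O(\kappa\delta)$. The third claim follows because $X(z,\cdot)$ is 1-Lipschitz and equals $x^*(z)$ on $Y(z)$. ∎

For a sufficiently large constant $C_2$, consider the invariant
$$\operatorname{dist}(w_t,W(z_t))\le C_2\kappa\delta. \tag{6}$$

**Lemma B.5.** *Suppose that the anchor is accurate, that (6) holds at $t=0$, and that all evaluations in Lemma B.3 succeed. Then any output of the stage is $(\epsilon,\epsilon/\sqrt\theta)$-stationary. If there is no output, then (6) holds at $t=n$, and*
$$\psi(z_0)-\psi(z_n)\ge n\epsilon\ell/8,\qquad \|x_n-x_0\|=O(n\ell),\qquad\|y_n-y_0\|=O(nD).$$
*With unique dual maximizers, the decrease is at least $n\epsilon\ell/8+\delta\|y_n-y_0\|$.*

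*Proof.* **Step I: the invariant.** For small $c_0$, we have $C_2\kappa\delta\le D$. If $\|z-z_t\|\le\ell$, then (6) and Lemma B.1 give $\operatorname{dist}(y_t,Y(z))\le3D$. Lemma B.4 thus applies to every call of Solve in iteration $t$. It yields (6) at $t+1$, together with
$$\|x_{t+1}-x_t\|=O(\ell),\qquad\|y_{t+1}-y_t\|=O(D),\qquad\|\gamma_t\|=O(\kappa^2\epsilon).$$
All saddle points of the stage lie within $O(nD)\le R/3$ of the anchor.

The saddle operator of (2) is $\lambda$-strongly monotone and 4-Lipschitz. Gradient descent-ascent with step $\lambda/16$ therefore contracts by a factor $1-\lambda^2/32$. Started at the anchor, with gradient errors at most $\lambda\delta/4$, it stays in $\mathcal B$ and implements Solve in $\kappa^{O(1)}$ steps.

**Step II: outputs.** At an output, (5) gives $\|\nabla_xF\|\le\epsilon/2+O(\delta)$, and Lemma B.4 gives $\|\nabla_yF\|=O(\delta)$. For small $c_0$, these are at most $\epsilon$ and $\epsilon/\sqrt\theta$.

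**Step III: decrease of the model.** Fix $t$. Let $U(z)$ be the saddle value of (2) with $(p,\bar y,\nu)=(p_t,y_t,\lambda)$, and let $(\mathsf x(z),\mathsf y(z))$ be its exact saddle point. Keeping $\mathsf x(z)$ fixed shows that
$$U(z')\le U(z)+2\langle z-\mathsf x(z),z'-z\rangle+\|z'-z\|^2 .$$
Each step has length $r=\ell/m\le\epsilon/8$, and we may assume $\delta\le\epsilon/16$. It therefore lowers $U$ by at least $r(\epsilon/2-2\delta-r)\ge r\epsilon/4$. Consequently,
$$U(z_{t+1})\le U(z_t)-\epsilon\ell/4. \tag{7}$$

**Step IV: comparison with the true objective.** Let $y^\circ\in Y(z_{t+1})$ be nearest to $y_{t+1}$. Define
$$w^-=(x^*(z_t),\mathsf y(z_t)),\qquad w^+=(\mathsf x(z_{t+1}),y^\circ).$$
At the saddle point for $z_t$, let the minimizing player deviate to $x^*(z_t)$. At the saddle point for $z_{t+1}$, let the maximizing player deviate to $y^\circ$. Using $F\le\mathcal L$ in the first case and $\bar F(z_{t+1},y^\circ)=\psi(z_{t+1})$ in the second, we obtain
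$$U(z_t)\le\psi(z_t)+E_{p_t}(w^-),\qquad U(z_{t+1})\ge\psi(z_{t+1})+E_{p_t}(w^+)-O(\lambda D^2).$$

By Lemma B.4, the points $w^-$ and $w^+$ are within $O(\kappa\delta)$ of $\tilde w_t$ and $w_{t+1}$, respectively. Their primal parts differ by $O(\ell)$. Lemma B.3 and (7) now give
$$\psi(z_{t+1})-\psi(z_t)\le-\frac{\epsilon\ell}4+\langle e-p_t,\gamma_t\rangle+O(\kappa\delta^2+\delta\ell+\lambda D^2). \tag{8}$$
By (1), the last term is $O(c_0\epsilon\ell)$.

**Step V: regret.** Let $\eta=\delta/(\kappa^2\epsilon\sqrt n)$ and $\|p\|\le2\delta$. Expanding $\|p_{t+1}-p\|^2\le\|p_t+\eta\gamma_t-p\|^2$ and summing gives
$$\sum_{t<n}\langle p-p_t,\gamma_t\rangle\le\frac{\|p\|^2}{2\eta}+\frac\eta2\sum_{t<n}\|\gamma_t\|^2=O(\delta\kappa^2\epsilon\sqrt n)=O(c_0n\epsilon\ell). \tag{9}$$
Sum (8) and apply (9) with $p=e$. For small $c_0$, the decrease is at least $n\epsilon\ell/8$.

**Step VI: unique maximizers.** In this case each $W(z_t)$ is a single point, so $\|\tilde w_t-w_t\|=O(\kappa\delta)$. The dual part $\gamma^y$ of $\sum_t\gamma_t$ then equals $y_0-y_n$ up to $O(n\kappa\delta)$. Apply (9) with $p=e+(0,\delta\gamma^y/\|\gamma^y\|)$, or with $p=e$ if $\gamma^y=0$. This gives
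$$\sum_{t<n}\langle e-p_t,\gamma_t\rangle\le-\delta\|y_n-y_0\|+O(c_0n\epsilon\ell).$$
Summing (8) proves the last claim. ∎

### B.4. Proof of Theorem 3.7

**Initialization.** By Assumption 3.4 and strong convexity, $\psi(0)-\bar F(0,0)\le3/2$. Fresh estimates as in Lemma B.2 give $\nabla F$ within $O(\delta)$ at any point. Gradient descent with these estimates finds $X(0,y)$, and hence $\nabla_y\bar F(0,y)$, within $O(\delta)$. It takes $O(\log((1+\|y\|)/\delta))$ steps.

Run gradient ascent on $\bar F(0,\cdot)$ from the origin, with step $1/2$. By Lemma B.1, each step multiplies the gap by at most $1-1/(2\kappa)$ and adds $O(\delta^2)$. After $O(\kappa\log(1/\epsilon))$ steps, each of length $O(1)$, the gap is $O(\kappa\delta^2)$. Pairing the last iterate $y$ with the estimate of $X(0,y)$ gives (6). The total cost is $O(\kappa\delta^{-2}\log^3(1/\epsilon))$ calls.

**Counting calls.** The algorithm makes polynomially many estimates in $1/\epsilon$. By a union bound, all succeed with probability at least $1-\epsilon$, and we work on this event.

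Since $\psi(0)-\inf\psi\le1$, Lemma B.5 allows at most $8/(n\epsilon\ell)\le8\epsilon^{-2}$ complete stages. The algorithm therefore outputs a stationary pair. Its anchors form a path of length
$$P=O\Big(\frac{nD}{n\epsilon\ell}\Big)=O\Big(\frac{\sqrt\kappa}\epsilon\Big).$$
With unique maximizers, the dual displacements sum to at most $1/\delta$, and the primal displacements sum to $O(1/\epsilon)$. In that case $P=O(\sqrt\theta/\epsilon)$.

By Lemma B.2, the anchors cost $O((1+P)\theta\epsilon^{-2}\log(1/\epsilon))$ calls. The work within the stages costs $\kappa^{O(1)}\epsilon^{-2}\log(1/\epsilon)$ calls. For $C$ large, this cost and the initialization are both $O(\epsilon^{-3}\log(1/\epsilon))$.

Finally, the calls come in $\kappa^{O(1)}\epsilon^{-2}$ batches, each of which can be split evenly among the workers. Rounding adds at most one call per worker per batch. This is $O(1/N\epsilon^3)$ in total, because $\epsilon\le c_K\kappa^{-C}/N$. Substituting the two bounds on $P$ gives (a) and (b). ∎
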